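# Running RASP on Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a RASP program describe something that a transformer can actually do? RASP is widely used as a model of the transformer-encoder, yet existing compilers either grow with the input length or remove its order comparisons between computed values. We give a compiler that keeps all of its comparisons and their Boolean combinations. Every arithmetic RASP program whose values have $O(\log n)$ bits is computed, at all lengths $n\ge2$, by a single unmasked softmax transformer. The transformer has gated feed-forward sublayers, no layer normalization, and positional encoding $(i,e^i,e^{-i})$. It remains correct in floating point with $O(\log n)$ bits of mantissa and exponent.

We also examine the layer count that RASP predicts. It is achievable with a length-independent embedding width if the weights and feed-forward hidden sizes may grow freely with the length. With polynomially bounded weights it fails at every fixed width, already for prefix counting. Extra layers repair this failure: one unmasked transformer with a suitable positional encoding computes prefix sums using only polynomially bounded activations.

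## 1 Introduction

Weiss, Goldberg and Yahav (2021) proposed RASP as a computational model for the transformer-encoder. Its usefulness rests on a promise: once we have a program for a task, we know that a transformer can perform the task. They used this promise to conclude that transformers can sort and can recognize Dyck-$k$. They did not construct weights, and they left the embedding width undetermined.

The promise is not obvious even for three lines of code:

```
earlier    = select(indices, indices, <);
larger     = select(tokens, tokens, >);
inversions = selector_width(earlier and larger);
```

An encoder has no mask with which to implement the first line. The second compares values from an alphabet that may grow with the input. The third asks for equal attention to every position that passes both tests.

Later work obtained compilers by giving up part of the promise. Tracr (Lindner et al., 2023) fixes a maximum length, uses a width that grows with it, and disallows general combinations of selectors. B-RASP (Yang et al., 2024a) and C-RASP (Yang & Chiang, 2024) work at all lengths, but take the order of positions from a mask and cannot select by comparing computed numbers. Strobl et al. (2024) add equality tests between integers and explicitly exclude order tests. Yang et al. (2024b) simulate hard attention by softmax, which helps only once a hard-attention head for the selector is known.

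We prove the promise for the full selector language, for programs that do arithmetic on numbers of $O(\log n)$ bits (Theorem 1). The weights do not depend on the length, and there is no mask or padding. To our knowledge this is the first such result. The price is an exponentially growing positional encoding, and with it exponentially large attention logits.

We then study this price. With large logits, the layer counts of Weiss et al. are correct at a fixed embedding width (Theorem 2). With polynomial weights they are incorrect at every fixed width (Theorem 3). With more layers, large logits can be avoided for equality and prefix selectors, and for all selectors if the input is padded by a polylogarithmic factor (Theorem 4).

## 2 Overview

**Why saturation is not enough.** The usual justification for RASP's uniform attention is *saturation*: as the logits are scaled up, softmax becomes uniform on their maximizers (Merrill et al., 2021). For `select(indices,indices,<=)`, these sets of maximizers would be a chain of $n$ nested faces of the convex hull of the keys. Such a chain needs dimension $n-1$.

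**Example: a prefix in one dimension.** Softmax does not need exact ties. Give query $i$ and key $j$ the logit
$$-100^{\,2(j-i)-1}=\big(-100^{-2i-1}\big)\cdot100^{2j}.$$
This is within $0.01$ of zero when $j\le i$, and at most $-100$ when $j>i$. The head therefore attends almost uniformly to the prefix. Scaling it to saturation would destroy the pattern, leaving only position $0$.

**Combining selectors.** Each such logit is a penalty, negligible when its test passes and overwhelming when it fails. Adding penalties takes the conjunction of their tests. Every other Boolean combination is a disjoint union of conjunctions.

**Computed keys.** A network with fixed weights needs a way to exponentiate the values it computes. We cut each value into a constant number of digits, each at most $\sqrt n$, and look up their exponentials in the positional encoding.

**Borrowed ideas.** Turning comparisons into sums of exponentials is the basic move of tropical mathematics. Reciprocal exponential factors on queries and keys appear, for another purpose, in Sun et al. (2023). Lookup by a quadratic score is standard (Barceló et al., 2024; Strobl et al., 2024). Counting by always attending to position $0$ is due to Weiss et al.

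## 3 The RASP compiler

**Programs.** An input is a sequence of integer tokens $t_0,\dots,t_{n-1}$, with $n\ge2$. A program builds sequences, called *s-ops*, from `tokens`, `indices`, `length` and constants.

For $\circ\in\{<,\le,=,\ne,\ge,>\}$, the comparison `select(k,q,∘)` selects position $j$ for position $i$ when $k_j\circ q_i$. A *selector* is a Boolean combination of comparisons. The operation `selector_width` counts the selected positions. The operation `aggregate` averages an s-op over them, returning a default if there are none. We take the final output to be integer-valued, as symbols are.

A program is *arithmetic* if its constants are rational and its elementwise operations are $+,-,\times,/$, floor, comparisons, Boolean operations and conditionals. These also express remainders and finite lookup tables. Division by zero returns zero.

A run is *$c$-bounded* if every value in it is a fraction whose numerator and denominator have absolute value at most $n^c$. The programs listed by Weiss et al. are arithmetic, and for polynomially bounded tokens their runs are $c$-bounded for some $c$.

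**Transformers.** A transformer is a finite sequence of residual sublayers of two kinds. The first is unmasked multi-head softmax attention with linear query, key, value and output maps. The second is the gated feed-forward map (Shazeer, 2020)
$$x\mapsto x+W_3\big(\mathrm{ReLU}(W_1x)\odot W_2x\big).$$
There is no layer normalization. Position $i$ starts as $(1,t_i,i,e^i,e^{-i},0,\dots,0)$, and one coordinate is read as the output. Some unbounded ingredient is needed, since with bounded embeddings the effect of one token on other positions vanishes with the length (Hahn, 2020).

In an evaluation with *precision $u$*, every stored constant and elementary operation returns its exact result $z$ up to an error of $u|z|+2^{-1/u}$. Softmax subtracts the row maximum before exponentiating. For $u=n^{-O(1)}$ and magnitudes $e^{O(n)}$, floating point with $O(\log n)$ bits of mantissa and exponent meets this requirement. This is log precision in the floating-point sense (cf. Merrill & Sabharwal, 2023).

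> **Theorem 1.** For every arithmetic RASP program and every $c$, there is one transformer with rational weights whose output is within $1/4$ of the program's output, at every position of every input with a $c$-bounded run. All numbers in its computation have magnitude at most $e^{O(n)}$. The guarantee holds in exact arithmetic, and at any precision $u\le n^{-a}$, for a constant $a$ depending only on the program and $c$.

**Register programs.** We compile through an intermediate language. Put
$$s=\lfloor\sqrt{n-1}\rfloor,\qquad\text{so that}\qquad s^2\le n-1,\quad(s+1)^2\ge n,\quad s\ge\sqrt n/2.$$
A *register* holds one real number at each position. The initial registers are $1,t_i,i,n$. There are two instructions.

- A *local* instruction forms a rational linear combination of registers, a product of two registers, or the ReLU of a register.
- A *best* instruction takes a register $v$ and a polynomial score $\sigma(i,j)$ in the registers at $i$ and $j$. It also takes zero or more *guards* $k_j\le q_i$, where the registers $k,q$ have values in $\{0,\dots,s\}$. Let $F_i$ be the set of positions $j$ passing all the guards. The instruction returns the mean of $v_j$ over the maximizers of $\sigma(i,\cdot)$ in $F_i$.

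A run is *legal* if each $F_i$ is nonempty and every non-maximizer in it scores at least $1$ below the maximum. If the tokens are polynomially bounded, so is every register of a fixed program. We write $[\cdot]$ for an indicator.

> **Lemma 1.** On polynomially bounded integer registers, legal register programs of constant size compute:
>
> (a) comparisons, Boolean operations, conditionals and floor division;
>
> (b) the sum of $v_j$ over all $j$ that pass given guards and satisfy $E(i,j)=0$, for any fixed integer polynomial $E$ in the registers at $i$ and $j$;
>
> (c) the sum of $v_j$ over any RASP selector.
>
> Part (a) uses no guards, and part (b) uses guards only if some are given.

*Proof.* (a) For an integer $x$ we have $[x\ge1]=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$. Together with products, this gives everything except division.

Conditionals reduce division to computing $\lfloor x/y\rfloor$ with $x\ge0$ and $y\ge1$. Suppose first that $x<ny$. Then $|2x+1-(2j+1)y|$ is at most $y-1$ for $j=\lfloor x/y\rfloor$, and at least $y+1$ for every other $j$. So the integer score $-(2x+1-(2j+1)y)^2$, with value $j$, returns the quotient. In general the quotient has a constant number of base-$n$ digits, and we obtain them in turn by long division.

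(b) Let $z_j=[j\ge1]$. Use the score $-z_jE(i,j)^2$, and replace each guard key $k_j$ by $z_jk_j$. The maximizers are $\{0\}\cup A_i$, where $A_i$ is the set of wanted positions other than $0$. Averaging $1-z_j$ and $z_jv_j$ gives
$$y_i=\frac1{|A_i|+1}\qquad\text{and}\qquad y_i\sum_{j\in A_i}v_j.$$
The score $-n^2((j+1)y_i-1)^2$ is zero at $j=|A_i|$ and at most $-1$ elsewhere. With value $j+1$ it returns $1/y_i$, and a product gives the sum over $A_i$. Finally, the score $-j$ fetches the registers of position $0$, whose contribution we test and add locally.

(c) A selector with $r$ comparisons is a disjoint union of at most $3^r$ conjunctions, each prescribing one of $<,=,>$ for every key–query pair. Negating both sides turns $>$ into $<$, and a common shift makes both sides nonnegative. By (a) we can write them in base $s+1$, using a constant number of digits.

Now $k<q$ is a disjoint union over digit places: the higher digits agree, and the digits $\kappa$ of $k$ and $\rho$ of $q$ at this place satisfy $\kappa<\rho$. The last condition is the guard $\kappa\le\max(\rho-1,0)$ together with the test $\rho\ge1$, which is local to the query. Expanding gives a constant number of disjoint cases. In each case we collect the equalities into a sum of squares $E$ and apply (b). ∎

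### 3.1 Relation to a transformer

> **Lemma 2.** For every register program and every $c$, there is one transformer with rational weights that computes all registers to within $1/4$ on every legal run with $|t_i|\le n^c$. It has the magnitude and precision guarantees of Theorem 1. If the program has no guards, the transformer does not use $e^{\pm i}$, its activations and logits are polynomially bounded, and with saturated attention in exact arithmetic it computes the registers exactly.

Local instructions become feed-forward sublayers, scores become logits, and guards become the penalties of Section 2. Appendix A gives the construction and its error analysis.

*Proof of Theorem 1.* By Lemmas 1 and 2, it remains to replace fractions by integers. Assume that $c$ is a positive integer. Put $M=n^{2c}$ and $Z=n^b$, for a constant $b$ chosen below. We represent each value $v$ of the run by an integer $V$ with
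$$|V-Zv|\le n^{O(1)},\tag{1}$$
where the exponent does not depend on $b$.

Call $\lfloor Mv\rfloor$ the *code* of $v$. Distinct values differ by at least $1/M$, so codes preserve both equality and strict order. The fractional part of $Mv$ is at most $1-n^{-c}$. Hence, once $b$ is large enough that $M|V/Z-v|<n^{-c}/2$,
$$\lfloor Mv\rfloor=\big\lfloor MV/Z+n^{-c}/2\big\rfloor.$$
The right side is an integer floor division. Codes therefore give all comparisons, selectors and floors exactly.

We represent a constant $v$ by $\lfloor Zv\rfloor$, and an exactly known integer by $Z$ times that integer. Sums and differences are represented by $V\pm W$, products by $\lfloor VW/Z\rfloor$, and quotients by $\lfloor ZV/W\rfloor$. For an aggregate, Lemma 1(c) gives the sum of the selected $V_j$ and their number, and we take the floor of the ratio. Empty selections and zero divisors are detected exactly.

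All values have magnitude at most $n^c$, and nonzero divisors have magnitude at least $n^{-c}$. So each operation increases the error bound in (1) by a factor $n^{O(c)}$, provided that $b$ is large. There are constantly many operations, so one $b$ serves them all. The integer output is recovered exactly from its code. ∎

## 4 Implications and insights

**Sorting.** The sorting program of Weiss et al. uses only tokens, positions and counts. By Theorem 1, for each $c$, one transformer sorts every sequence of $n\ge2$ integers of magnitude at most $n^c$. Its width, heads, depth and weights are the same for all $n$.

**Dyck languages.** Encode the opener and closer of type $p$ as $2p$ and $2p+1$. The list lookups in the Dyck program of Weiss et al. then become arithmetic tests that do not mention $k$. So, for each $c$, one unmasked transformer decides whether a string is balanced, at any nesting depth, with bracket types numbered up to $n^c$. In particular every Dyck-$k$ is recognized at all lengths $n\ge2$. Earlier explicit constructions bound the nesting depth (Yao et al., 2021) or use a causal mask (Hayakawa & Sato, 2024).

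**Causal masks.** C-RASP combines prefix counts with local arithmetic, and its compiler obtains the counts from a causal mask. Theorem 4(a) below shows that a polynomially bounded positional encoding can replace the mask for these programs.

## 5 Bounds on layers, heads and weights

RASP predicts an architecture by assigning a head to each aggregation and placing it after the aggregations it depends on. Here `selector_width` and `length` count as aggregations. Weiss et al. tested this prediction by training. We ask when it is a theorem.

**The predicted size is sufficient.** For this result we follow Weiss et al. in allowing arbitrary elementwise functions and arbitrarily large feed-forward hidden layers.

> **Theorem 2.** Let a RASP program, with arbitrary elementwise functions, have $L$ layers. For every finite set of inputs, it is computed exactly on that set by a softmax transformer with $L$ attention sublayers, one extra beginning-of-sequence (BOS) position, and an embedding width depending only on the program. An aggregation needs one head if its selector is a conjunction of comparisons other than $\ne$, and at most $3^r$ heads for a general selector with $r$ comparisons. The weights and feed-forward hidden sizes may depend on the input set.

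*Proof.* Split general selectors into disjoint conjunctions as in Lemma 1(c). Replace the keys and queries of each comparison by their ranks among the finitely many values that occur. After shifts and negations, and after writing each equality as two inequalities, a conjunction consists of integer tests $k^p_j\le q^p_i$. Give it the logit
$$-\sum_pe^{-\lambda(2q^p_i+1)}\,e^{2\lambda k^p_j},$$
with all query and key features zero at BOS. Use the value $(1,0)$ at BOS and $(0,v_j)$ elsewhere. If $A_i$ is the selected set, then as $\lambda\to\infty$ the head's output tends to
$$\frac1{|A_i|+1}\Big(1,\sum_{j\in A_i}v_j\Big).$$
This limit determines the count and the sum.

The next feed-forward sublayer reads the BOS flag, the existing s-ops and the head outputs. Their limiting values form a finite set that does not depend on $\lambda$. Choose a linear functional that is injective on this set, and disjoint closed intervals centred on its images. For large $\lambda$, each actual vector maps into the correct interval.

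One hidden ReLU layer can output any prescribed constant vector on each interval. It writes, exactly and into fresh coordinates, the new s-ops and the features for the next heads. A sublayer of the same kind prepares the first heads from the token and position. The number of coordinates depends only on the program. ∎

**Large weights are necessary at that size.** Consider prefix counting on bits, a program with one layer and one head:

```
count = (indices+1) * aggregate(select(indices,indices,<=), tokens);
```

> **Theorem 3.**
>
> (a) Let $\alpha$ be the attention matrix of a softmax head with key dimension $d$ and logits in $[-R,R]$. Suppose that $(i+1)\sum_j\alpha_{ij}v_j$ is within $1/8$ of $\sum_{j\le i}v_j$ for all $i$ and all $v\in\{0,1\}^n$. Then
> $$(d+1)\log_2\big(n(2R+\ln n)\big)\ge n-1.$$
> A saturated head that selects exactly the prefixes needs $d\ge n-1$.
>
> (b) Fix $H,d,c$. Consider one sublayer of $H$ unmasked softmax heads, followed by an $n^c$-Lipschitz map at each position. Let the queries, keys and values be arbitrary functions of the position and its bit, taking values in $[-n^c,n^c]^d$. For all large $n$, no such network computes every prefix count of every $n$-bit input to within $1/4$, with or without a BOS position.

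The proofs are in Appendix B. The head in Section 2 meets the hypothesis of (a) with $d=1$ and $R\le100^{2n}$, so $\log R=\Theta(n)$ is optimal for one head of fixed dimension. Part (b) assumes nothing about how the network works. It shows that, at fixed width and polynomial weights, the RASP layer count is not an upper bound.

**Feasibility with small activations.** The obstruction in Theorem 3 disappears if we spend more layers.

> **Theorem 4.** There is a positional encoding $\pi(i)$, consisting of a fixed number of integers bounded by a polynomial in $i$, with the following property. In each case below, Theorem 1 holds with $\pi(i)$ in place of $(e^i,e^{-i})$, and with all activations and logits polynomial in the sequence length.
>
> (a) Every selector is a Boolean combination of equalities, or a single comparison whose keys lie in $\{0,\dots,n-1\}$.
>
> (b) The selectors are arbitrary, with at most $r$ comparisons each, and the input is padded with marked blanks to length at least $n(C\log_2n)^r$. Here $C$ depends only on the program and $c$.
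>
> In exact arithmetic the same weights also work with saturated attention.

Part (b) is the range-tree decomposition (Bentley, 1980). Part (a) needs prefix sums with only constantly many registers per position. The natural algorithm sums over nested intervals, and one saturated head of fixed dimension cannot select a long nested family. We instead assemble the intervals from lines of a high-dimensional grid, using a different direction at each scale. All these lines can be drawn in one plane, so constantly many heads serve every scale at once. Appendix C gives the proofs.

## 6 Conclusions

An arithmetic RASP program on $O(\log n)$-bit values does describe a single softmax transformer that works at all lengths, provided that we admit gating, omit normalization and allow an exponential positional encoding. The mechanism is a near-tie between logits, which saturation would destroy. The layer counts of RASP are valid at fixed embedding width with unrestricted weights and hidden sizes, and invalid with polynomial weights.

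We have not determined whether the whole language can be compiled at fixed size with polynomial activations and no padding. Our lower bounds concern one attention layer, and Theorem 4(a) does not cover the three-line program of Section 1 over growing alphabets. All our results concern representation, and make no claim about what training finds.

# Appendices

## A From register programs to weights

We prove Lemma 2. Let $K$ be a power of two, to be chosen at the end. Put $\lambda=Ks$ and $\delta=u+e^{-\lambda}$, with $u=0$ in exact arithmetic.

Call an error *negligible* if it is at most $(Kn)^{O(1)}\delta$, with an exponent that does not depend on $K$ or $u$. The final choice of constants will make every negligible error smaller than any required absolute constant, so we may assume this inductively.

Every register and auxiliary feature has its own coordinate. All magnitudes below are $e^{O(Kn)}$. The additive rounding term $2^{-1/u}$ is amplified by at most a factor of this form, so it is absorbed into $u$ once $a$ is large.

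**Softmax.** We repeatedly use the following estimate. Suppose the logits are within $\eta\le1$ of a common value on a nonempty set $A$, and at least $\lambda$ below that value outside $A$. Then the attention weights are within
$$O(\eta+ne^{-\lambda}+nu)\tag{2}$$
of the uniform distribution on $A$, in $\ell_1$ norm. Indeed, relative to the common value, the unnormalized weights are $1+O(\eta)$ on $A$ and total at most $ne^{-\lambda}$ outside it.

**Local instructions.** A gated sublayer computes $xy=\mathrm{ReLU}(x)y-\mathrm{ReLU}(-x)y$. Using the constant coordinate, it also computes linear combinations and ReLU. On polynomially bounded registers, these operations preserve negligible errors.

**The length.** Use the logit $2Kj^2$ and the value $j+1$. The last position leads by $2K(2n-3)\ge2\lambda$. By (2), every position obtains $n$ with negligible error.

**Best without guards.** Expand $4Kn\,\sigma(i,j)$ as a sum of products of a monomial at $i$ and a monomial at $j$. Feed-forward sublayers compute these monomials, so the sum is a dot product. The maximizers have equal logits up to negligible error, and lead all other positions by nearly $4Kn\ge4\lambda$. By (2), the mean has negligible error. In particular we can compute $s$, which is $n$ times the mean of $[1\le j^2\le n-1]$.

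**Exponentials.** Let a register hold an integer $m\in[0,n-1]$. Use the logit $-4Kn(m-j)^2$ and the values $e^j,e^{-j}$. Each position $j\ne m$ has weight $O(e^{-4Kn})$, and its values are at most $e^n$ times those at $m$. So we obtain $e^{\pm m}$ with negligible *relative* error.

Squaring $\log_2K$ times gives $e^{\pm Km}$ and multiplies the relative error by $O(K)$. For a guard register $k$, take $m=sk\le s^2\le n-1$ to obtain $e^{\pm\lambda k}$. Taking $m=s$ gives $e^{-\lambda}$.

**Best with guards.** For each guard $k_j\le q_i$, subtract from the logit $4Kn\,\sigma(i,j)$ the penalty
$$e^{-\lambda(2q_i+1)}\cdot e^{2\lambda k_j}.$$
This takes one more query and key coordinate. The penalty is at most $e^{-\lambda}$ if the guard passes, at least $e^\lambda$ if it fails, and always at most $e^{2Kn}$.

For $j\in F_i$, the computed logit is therefore $4Kn\,\sigma(i,j)$ up to negligible error. For $j\notin F_i$, the penalties have the same sign and negligible relative errors, so they cannot cancel. The polynomial terms have total magnitude $(Kn)^{O(1)}$, which is at most $e^\lambda/16$ for large $K$. The logit is then at most $-e^\lambda/4$, more than $\lambda$ below every logit in $F_i$. Estimate (2) applies to the maximizers in $F_i$.

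**Choosing the constants.** There are constantly many instructions, so all the errors above are at most $(Kn)^C(u+e^{-K\sqrt n/2})$ for one constant $C$. With $y=K\sqrt n\ge K$, we have
$$(Kn)^Ce^{-K\sqrt n/2}\le y^{2C}e^{-y/2}.$$
This tends to zero as $K\to\infty$, uniformly in $n$. Fix a large $K$, and then fix $a$ so that $(Kn)^Cn^{-a}$ is small for every $n\ge2$.

Without guards, the exponential features are never used. Saturated attention then selects exactly the intended positions in every head. The proof is unchanged if further polynomially bounded registers are supplied by the embedding. ∎

## B Lower bounds

### B.1 One head

We prove Theorem 3(a). Put $\beta_{ij}=(i+1)\alpha_{ij}$. In each row, the deviations $\beta_{ij}-[j\le i]$ have positive parts summing to at most $1/8$, and likewise negative parts.

Let $m=n-1$, and let $E_{ij}=\ln\beta_{i,j+1}$ for $0\le i,j<m$. This matrix has rank at most $d+1$. Its entries have magnitude at most $\rho=2R+\ln n$, and its diagonal entries are below $-2$. In particular $\rho\ge2$.

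Write $E=U+N$, where $N$ is the strictly lower triangular part. Each row of $N$ has squared norm at most $(8/7)^2\cdot\frac18\cdot\frac14<\frac12$. By the Eckart–Young theorem, the squared singular values of $U$ after the first $d+1$ sum to at most $m/2$.

If $d+1\le m/2$, the product of these singular values is at most $1$, by the AM–GM inequality. Hence
$$2^m\le|\det U|\le(n\rho)^{d+1}.$$
If $d+1>m/2$, then $2^m\le(n\rho)^{d+1}$ follows from $n\rho\ge4$.

For a saturated head, the matrix with entries $q_i\cdot(k_{j+1}-k_0)$ is triangular with nonzero diagonal. Its rank is $n-1$, and is at most $d$. ∎

### B.2 One layer

We prove Theorem 3(b). We will find $t$ bits that are determined by $t$ prefix counts, although the heads at the corresponding positions learn fewer than $t$ bits about them. Constants may depend on $H,d,c$, and $n$ is large.

Let $\kappa_j\in\mathbb R^D$, with $D=2Hd$, list the keys of position $j$ for every head and both bit values. A position holding bit $0$ defines $2H$ linear functionals on $\mathbb R^D$. They give its logits, one for each head and each value of the key's bit. Put
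$$T=(3c+1)\ln n,\qquad t=\lceil(\ln n)^{D+2}\rceil.$$

**A set that does not concentrate in thin slabs.** For a nonempty set $J$ of positions, let
$$\Omega_J=\mathrm{conv}\{\kappa_j:j\in J\}+[-\eta,\eta]^D,\qquad\eta=n^{-c}/(2d).$$
Each of our functionals varies by at most $1$ on the small cube. The volumes of all these bodies lie between $n^{-O(1)}$ and $n^{O(1)}$.

Choose $J$ to maximize $|J|/\mathrm{vol}(\Omega_J)^\theta$. For a small enough constant $\theta>0$, comparison with the set of all positions gives $|J|\ge\sqrt n$.

Let $w(f)$ be the length of the range of a functional $f$ on $\Omega_J$. A convex body has volume at least $1/D$ times its width in a direction times its largest perpendicular cross-section, because it contains cones over that section. So a slab on which $f$ varies by $T+1$ contains at most a fraction $D(T+1)/w(f)$ of $\Omega_J$. By maximality, every interval $I$ of length $T$ satisfies
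$$|\{j\in J:f(\kappa_j)\in I\}|\le|J|\left(\frac{D(T+1)}{w(f)}\right)^\theta.\tag{3}$$

**A gap between scales.** Fix a constant $b$ with $(b-1)\theta\ge D+4$. Put $G_0=t$ and $G_{p+1}=G_p^b$. For each position of $J$, at least one of the intervals $(G_p,G_{p+1}]$, $0\le p\le2H$, contains none of the widths of its $2H$ functionals. One such interval $(G,G^b]$ serves a constant fraction of $J$.

By John's theorem, there are affine coordinates in which $\Omega_J$ contains the unit ball and lies in the ball of radius $D$. In these coordinates $\|\nabla f\|\le w(f)/2$. Cut the larger ball into $O(G^D)$ cells of diameter at most $1/G$.

Some cell contains the vectors $\kappa_j$ of a set $J'$ of the served positions with $|J|=O(G^D|J'|)$. Since $G$ is polylogarithmic, $|J'|\ge n^{1/3}$. Every functional of a position in $J'$ is either *flat*, meaning $w(f)\le G$, or *steep*, meaning $w(f)>G^b$. For a steep functional, (3) is at most $|J'|/t^3$.

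**Fixing most bits.** Split $J'$, in position order, into $t$ consecutive groups of size at least $\lfloor|J'|/t\rfloor$. Call the last position of each group an *observer*, and fix its bit to $0$.

Go through the $tH$ observer–head pairs. For each, find the position and bit with the largest logit $\mu$ among those consistent with the bits fixed so far, and fix that bit. A BOS position counts as already fixed. From then on, $\mu$ is the maximum logit of this row in every completion. For each steep functional $f$ of the row, discard the positions $j\in J'$ with $f(\kappa_j)\in[\mu-T,\mu]$.

At most $t+tH+2H|J'|/t^2$ positions are fixed or discarded, which is fewer than the size of a group. Choose one remaining *free* position in each group, and set all other unfixed bits to $0$. Free positions and observers alternate, so the observers' prefix counts determine the $t$ free bits.

**Two inputs that look alike.** The output of a head at an observer is the ratio of $\sum_je^{\text{logit}-\mu}v_j$ to $\sum_je^{\text{logit}-\mu}$. The denominator is at least $1$. Consider the free positions holding a given bit $x$, and the corresponding functional $f$.

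If $f$ is steep, these positions contribute $O(tn^ce^{-T})$ to both sums.

Suppose $f$ is flat. Fix one free position $j_0$, the same for all rows, and put $y_j=G(\kappa_j-\kappa_{j_0})$ in John coordinates. Then $\|y_j\|\le1$, and
$$f(\kappa_j)-\mu=g_0+g\cdot y_j,\qquad g_0\le0,\quad\|g\|\le1.$$
The Taylor polynomial of $e^{g_0+g\cdot y}$ of degree $\lceil T\rceil$ has error at most $e^{-T}$ on the unit ball. The absolute values of its coefficients sum to at most $e^D$. Up to $O(tn^ce^{-T})$, the contribution is therefore a bounded linear combination of the moments
$$\sum_{j\text{ free},\ x_j=x}y_j^{\,\gamma}\,\big(v_j^h(x),1\big),\qquad|\gamma|\le\lceil T\rceil,$$
where $\gamma$ is a multi-index and $v_j^h(x)$ is the value vector in head $h$.

These moments do not depend on the observer. There are $O((\ln n)^D)$ of them, and rounding them all to multiples of $e^{-T}$ takes $O((\ln n)^{D+1})<t$ bits. So two settings of the free bits have the same rounded moments.

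On these two inputs, the head outputs at every observer differ by $O(tn^{2c}e^{-T})$. The final outputs differ by $O(tn^{3c}e^{-T})=O(t/n)<1/2$. Yet some observer's true count differs by at least $1$, a contradiction. ∎

## C Compiling without exponentials

By Lemma 2 and the proof of Theorem 1, it suffices to compute the sums over selectors without using guards.

### C.1 Prefix sums

**A grid in the plane.** Put $b_\ell=2^{\ell+1}$, $m_0=1$ and $m_{\ell+1}=b_\ell m_\ell$. Write $i=\sum_\ell d_\ell m_\ell$ with $0\le d_\ell<b_\ell$, and define
$$X_i=\sum_\ell d_\ell m_\ell^2\le i^2,\qquad Y_i=\sum_\ell\ell\,d_\ell m_\ell^2\le i^3.$$
Projecting a grid to the plane is a standard device in incidence geometry. Related algebraic tests for Hamming distance appear in Göös et al. (2025).

> **Lemma 3.** We have $Y_i-\ell X_i=Y_j-\ell X_j$ if and only if $i$ and $j$ agree in every digit other than digit $\ell$.

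*Proof.* The difference is $\sum_p(p-\ell)\Delta_pm_p^2$, where $\Delta_p$ is the difference of the $p$-th digits. This proves one direction.

For the other, let $r$ be the largest index other than $\ell$ with $\Delta_r\ne0$. For $p<r$,
$$|p-\ell|\le|r-\ell|(1+r-p)\le|r-\ell|\,m_r/m_p.$$
So the terms below $r$ have total magnitude at most
$$|r-\ell|\,m_r\sum_{p<r}(b_p-1)m_p=|r-\ell|\,m_r(m_r-1).$$
They cannot cancel term $r$. ∎

A *line of direction $\ell$* is a class of integers that agree outside digit $\ell$. By Lemma 3, it is defined by an equation $Y-\ell X=\gamma$. We label it $(\ell,\gamma)$.

**Nodes.** A *block of level $\ell$* is an interval $[pm_\ell,(p+1)m_\ell)$. Its *left siblings* are the earlier blocks of level $\ell$ inside the same block of level $\ell+1$. For length $n$ we use three kinds of nodes:

- the blocks that meet $[0,n)$ and have $m_\ell\le n$;
- for each such block with $\ell\ge1$, the $m_{\ell-1}$ lines of direction $\ell-1$ that partition it;
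- for each such block, one *pair* node for each of its left siblings.

There are at most $2n/m_\ell$ blocks of level $\ell$. The number of nodes is therefore at least $n$ and at most
$$2n\sum_{\ell\ge0}\Big(\frac1{m_\ell}+\frac1{b_\ell}+\frac{b_\ell}{m_\ell}\Big)\le2n(2+1+6)=18n.$$

The node sets increase with $n$. Number all nodes from $0$, in order of the first length at which they are used, and let position $i$ host nodes $18i,\dots,18i+17$.

The encoding $\pi(i)$ contains $X_i$ and $Y_i$. For each hosted node it also contains the kind, the label, the associated blocks and the first length of use. That length is at most $18(i+1)$, so all entries are polynomial in $i$. At length $n$ all the needed nodes are present, and the others switch themselves off by a local comparison.

**The computation.** Given an integer register $v$, perform the following steps.

1. Each line $(\ell,\gamma)$ sums $v_j$ over the positions with $Y_j-\ell X_j=\gamma$.
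2. Each block of positive level sums the results of its lines. A block of level $0$ fetches its one value.
3. Each pair node fetches the total of its left sibling.
4. Each block sums the results of its pair nodes. Call this its *offset*.
5. Each line fetches the offset of its block.
6. Each position $i$ sums the offsets held by the lines through it, and adds the offset of its block of level $0$.

Every step selects by polynomial equations in the labels. With $18$ nodes per position, it takes constantly many guard-free applications of Lemma 1(b).

Position $i$ lies on exactly one line of each positive-level block that contains it. So it receives the offset of each of its blocks exactly once. The left siblings of these blocks partition $[0,i)$, since levels with $m_\ell>n$ contribute none. The result is $\sum_{j<i}v_j$.

### C.2 Proof of Theorem 4

(a) The indicator of a Boolean combination of equalities is an integer linear combination of indicators of conjunctions of equalities. Lemma 1(b) handles each of these without guards.

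For a single comparison with keys in $\{0,\dots,n-1\}$, position $p$ first sums the values whose key is $p$. We then take prefix sums of the result, and also its total. Each query selects an interval of key values or the complement of one. It computes the endpoints locally and fetches the corresponding prefix sums.

(b) Count the non-blank positions to obtain $n$, and let blanks contribute zero to every RASP sum and count. Add $\lfloor\log_2(i+1)\rfloor$ and $2^{\lfloor\log_2(i+1)\rfloor}$ to $\pi(i)$. Put $B=C\lfloor\log_2n\rfloor$, with the integer $C$ large enough that all shifted codes lie in $[0,2^B)$. Every $2^\ell$ with $\ell<B$ is a product of $C$ numbers that can be looked up in $\pi$.

As before, it suffices to treat a conjunction of equalities and $r'\le r$ strict comparisons. If $k<q$, there is exactly one $\ell<B$ such that
$$\lfloor k/2^\ell\rfloor\text{ is even}\qquad\text{and}\qquad\lfloor q/2^\ell\rfloor=\lfloor k/2^\ell\rfloor+1.\tag{4}$$
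If $k\ge q$, there is none.

By floor division, identify the first $nB^{r'}$ positions with tuples $(i,\ell_1,\dots,\ell_{r'})$. Each tuple fetches the registers of position $i$. It then sums $v_j$ over the tuples $(j,\ell_1,\dots,\ell_{r'})$ that satisfy the original equalities and, for each comparison, condition (4). These are all equations between locally computed integers, so Lemma 1(b) applies without guards. Finally, position $i$ sums the results of its tuples. Every selected $j$ is counted exactly once. ∎
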